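\documentclass[10pt]{article}
\usepackage[a4paper,total={6in,8.6in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\nneg}{neg}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\ind}{ind}
\newcommand{\C}{\mathbb{C}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\p}{\mathbf{p}}

\title{Sparse prolongations that attain the optimal two-grid convergence factor for banded and elliptic block Toeplitz systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Aggregation turns a block Toeplitz system into a scalar one by a prolongation with one nonzero block per column. We ask how much fill is needed to reach the smallest two-grid convergence factor among all coarse spaces of the same dimension. The standard minimizer is a dense matrix of eigenvectors. For Galerkin two-grid methods with sufficiently damped block Jacobi smoothing, we construct sparse prolongations that attain the minimum exactly, with no extra coarse unknowns. For a positive definite matrix of half-bandwidth $b$ and one point Jacobi step, $b+1$ nonzeros per row suffice for every coarse dimension, and this is sharp. For banded two- and three-level matrices of second order elliptic type, with coarse dimension at least a fixed fraction of the order $N$, the counts are $O(N\log N)$ and $O(N^{4/3})$. Finally, we consider banded multilevel block circulant matrices whose lowest eigenvalue function, after block Jacobi scaling, is separated from the others by a gap. Here uniformly local and well-conditioned block-to-scalar prolongations attain the minimum for all sizes if and only if the Chern numbers of the lowest eigenvector vanish. Otherwise they cannot even approach it.
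\end{abstract}

65N55 (multigrid methods), 65F50 (sparse matrices), 15B05 (Toeplitz matrices), 41A46 (widths)

\section{Introduction}

This paper studies the price of sparsity in two-grid methods for block Toeplitz systems. Such systems come from high order finite element and spline discretizations and are described by a $d\times d$ matrix-valued symbol $\f$.

An and Su \cite{AnSu} and Bolten, Donatelli, Ferrari and Furci \cite{BDFF} coarsen them with the prolongation $I_n\otimes q$, where $q$ spans the kernel of $\f$ at its singular point. One unknown per block survives, so the coarse matrix has a scalar symbol. In \cite{BDFF} this operator is paired with block Jacobi smoothing. The reported iteration counts grow with $d$, and the coarse correction is over-relaxed to reduce them. Yet the small coarse dimension is not to blame. For the Laplacian cut into blocks of size $d\ge3$, the eigenvalue formula of \cite[Theorem 4]{BDFF} shows that one unknown per block permits the factor $1/2$, while aggregation gives at best $d/(d+1)$, however it is over-relaxed (Subsection \ref{ssec:rankone}). This suggests our question: \emph{how many nonzeros does a prolongation need in order to lose nothing at all?}

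The smallest factor for a given smoother and coarse dimension is known \cite{FVZ,XZ,Brannick}. It is attained by eigenvectors of the smoother. Brannick et al.\ \cite{Brannick} point out that this gives a dense prolongation, and they compute sparse approximations of it. However, the minimization is a Kolmogorov width problem, and its solution is usually not unique \cite{Karlovitz}. Melkman and Micchelli \cite{MM} found optimal spline spaces under total positivity assumptions. Floater et al.\ \cite{FMSS} characterized all optimal spaces of a matrix and proposed searching among them for structured ones. We know of no earlier sparsity bound for exact minimizers that covers general banded matrices or multidimensional problems.

Our first goal is a sharp answer for banded positive definite matrices. With half-bandwidth $b$ and one damped Jacobi step, the minimum is attained with at most $b+1$ nonzeros per row. No spectral gap, sign pattern or bound on the condition number is needed. For block tridiagonal Toeplitz matrices with rank-one coupling and one block Jacobi step, an optimal block-to-scalar prolongation has fewer than twice as many nonzero blocks as $I_n\otimes q$. The proof uses an indefinite triangular factorization in place of eigenvectors, as van der Veen \cite{Veen} did for low-rank approximation. It then uses the minimal-span bases of coding theory \cite{KS}.

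The second goal is the multilevel case. For banded problems of second order elliptic type, with coarse dimension at least a fixed fraction of the order $N$, we replace the order $N^2$ entries of the eigenvector matrix by $O(N\log N)$ in two dimensions and $O(N^{4/3})$ in three. Here we combine smoothed aggregation \cite{VMB} with nested dissection \cite{George}.

Neither construction preserves the Toeplitz structure. Our third goal is therefore to decide, for block circulant matrices with a gap above the lowest eigenvalue function, when an optimal block-to-scalar prolongation can be local and well conditioned. The only obstruction is topological, and in its absence the coarse matrix can be taken banded and circulant. The obstruction is the one known for localized Wannier functions \cite{Panati,HL}, and our proof of its necessity adapts the index argument of \cite{EL,HL}.

Section \ref{sec:prelim} fixes the notation and recalls the optimal factor. Section \ref{sec:main} treats the three goals in turn. Section \ref{sec:ex} works out examples in closed form, and Section \ref{sec:concl} lists what remains open.

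\section{Two-grid methods for structured linear systems}\label{sec:prelim}

For a Hermitian matrix $H$ and a subspace $U$, we write ``$H\ge0$ on $U$'' if $x^HHx\geq 0$ for all $x\in U$. The largest dimension of a subspace of $U$ on which $H$ is negative definite is $\nneg(H|_U)$, and $\nneg(H)$ is the number of negative eigenvalues. The number of nonzero entries of $P$ is $\nnz(P)$. Norms are Euclidean, and $A^+$ is the pseudoinverse.

Let $A\in\C^{N\times N}$ be Hermitian positive semidefinite. A \emph{prolongation} is a matrix $P\in\C^{N\times k}$ of rank $k<N$ with $\ker A\subset\range P$. The last condition is void when $A$ is positive definite (HPD). The two-grid iteration matrix is
\[
V_{\rm post}(I-\Pi)V_{\rm pre},\qquad \Pi=P(P^HAP)^+P^HA,
\]
and $\rho(P)$ is its spectral radius on $\C^N/\ker A$. We assume that
\begin{equation}\label{eq:R}
W:=V_{\rm pre}V_{\rm post}=I-RA,\qquad R\text{ is HPD},
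\end{equation}
and that the eigenvalues $\tau_1\le\dots\le\tau_N$ of $RA$ do not exceed $1$. The following lemma restates known results \cite{FVZ,XZ,Brannick}.

\begin{lemma}\label{lem:opt}
For $\tau>0$, we have $\rho(P)\le1-\tau$ if and only if $R-\tau A^+\ge0$ on $\ker P^H$. The minimum of $\rho(P)$ over all prolongations with $k$ columns is $1-\tau_{k+1}$. Replacing $\Pi$ by $\alpha\Pi$, $\alpha\in\mathbb R$, cannot give a smaller value.
\end{lemma}

\begin{proof}
On $\C^N/\ker A$ with the energy inner product, $W$ is positive semidefinite and $I-\Pi$ projects orthogonally onto $\{e:P^HAe=0\}$. So $\rho(P)$ is the maximum of $e^HAWe/e^HAe$ on this space. The vector $x=Ae$ runs through $\ker P^H$, and the quotient equals $1-x^HRx/x^HA^+x$. This proves the first claim. On the quotient space, $W^{1/2}(I-\alpha\Pi)W^{1/2}$ differs from $W$ by rank at most $k-\dim\ker A$. Its largest eigenvalue is thus at least $1-\tau_{k+1}$. For $\alpha=1$, the first $k$ eigenvectors of $RA$ give equality.
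\end{proof}

We call $P$ \emph{optimal} if $\rho(P)=1-\tau_{k+1}$. In \cite{BDFF} the same word means only that the factor stays away from $1$ as the size grows.

\subsection{Block Jacobi smoothing and matrix-valued symbols}

Let $D_B$ be the block diagonal of $A$, assumed HPD, and let $\Lambda\ge\lambda_{\max}(D_B^{-1}A)$. By \emph{$\nu$ block Jacobi steps} we mean $\nu\geq1$ steps in total, before or after the coarse correction, with weights $0<\omega_i\le1/\Lambda$. Then
\[
W=s(D_B^{-1}A),\qquad s(t)=\prod_{i=1}^\nu(1-\omega_it).
\]
The polynomial $s$ is nonnegative and strictly decreasing on $[0,\Lambda]$, so the assumptions above hold. The optimal factor is $s(\lambda_{k+1})$, where $\lambda_1\le\dots\le\lambda_N$ are the eigenvalues of $D_B^{-1}A$. This covers the choice $\omega=1/2$, $\Lambda=2$ of \cite{BDFF}.

Passing to $D_B^{-1/2}AD_B^{-1/2}$ and $D_B^{1/2}P$ changes neither $\rho(P)$ nor the block pattern of $P$. We may thus normalize $D_B=I$. For $0<\mu\le\Lambda$, Lemma \ref{lem:opt} then reads
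\begin{equation}\label{eq:crit}
\rho(P)\le s(\mu)\iff u_\mu(A)A^+\le0\ \text{ on }\ker P^H,\qquad u_\mu(t)=\frac{s(t)-s(\mu)}{1-s(\mu)}.
\end{equation}

Throughout, $\f(\theta)=\sum_j\hat\f_j{\rm e}^{\iota j\cdot\theta}\ge0$ is a $d\times d$ trigonometric polynomial in $m$ variables, where $\iota^2=-1$. It generates the $m$-level block Toeplitz matrix $T_n(\f)=[\hat\f_{i-j}]$, $i,j\in\{1,\dots,n\}^m$, of order $N=dn^m$. The block circulant matrix $\mathcal C_n(\f)$ acts as $\f(\theta)$ on the Fourier modes with $\theta\in\frac{2\pi}n\mathbb Z^m$. We use the same notation for rectangular symbols.

\section{Optimal grid transfer operators: sparsity analysis}\label{sec:main}

By Lemma \ref{lem:opt}, the columns of an optimal $P$ are $k$ linear constraints that make an indefinite form nonnegative. Subsections \ref{ssec:band} and \ref{ssec:multi} obtain such constraints from the negative pivots of an elimination. Subsection \ref{ssec:scalar} obtains them from the symbol.

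\subsection{Banded and One-Level Block Toeplitz Matrices}\label{ssec:band}

Let $\rk_j(X)$ be the rank of the submatrix $X_{21}$ of $X$ with rows $>j$ and columns $\le j$. From $(XY)_{21}=X_{21}Y_{11}+X_{22}Y_{21}$ we get
\begin{equation}\label{eq:ranks}
\rk_j(XY)\le\rk_j(X)+\rk_j(Y),\qquad \rk_j(X^{-1})=\rk_j(X)\ \text{ for HPD }X.
\end{equation}
For a subspace $V\subset\C^N$ and an interval $J$ of indices, let $V_J$ consist of the vectors of $V$ supported in $J$, and put
\[
c_j(V)=\dim V-\dim V_{[1,j]}-\dim V_{[j+1,N]}.
\]
A vector \emph{crosses} $j$ if it has nonzero entries both in $[1,j]$ and in $[j+1,N]$.

\begin{lemma}\label{lem:ldl}
For every Hermitian $H$ and $\nneg(H)\le k\le N$, there is a subspace $V$ of dimension $k$ such that $H\ge0$ on $V^\perp$ and $c_j(V)\le\rk_j(H)$ for all $j$.
\end{lemma}

\begin{proof}
Adding a coordinate vector to $V$ does not increase any $c_j(V)$, so we may take $k=\nneg(H)$. For all small $\epsilon>0$, the matrix $H+\epsilon I$ has $k$ negative eigenvalues and nonzero leading principal minors. Write $H+\epsilon I=L\Delta L^H$ with $L$ unit lower triangular and $\Delta$ diagonal. By the law of inertia, $k$ pivots are negative. Let $V^\epsilon$ be spanned by the corresponding columns of $L$. Then $H+\epsilon I\ge0$ on $(V^\epsilon)^\perp$.

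Fix $j$. Since $H_{21}=L_{21}\Delta_{11}L_{11}^H$, the block $L_{21}$ has rank $\rk_j(H)$. The selected columns with index $>j$ are supported in $[j+1,N]$. In the span of the other selected columns, the vectors supported in $[1,j]$ have codimension at most the rank of $L_{21}$. Hence $c_j(V^\epsilon)\le\rk_j(H)$.

The Grassmannian is compact, so $V^\epsilon$ has a limit point $V$ as $\epsilon\to0$, and $H\ge0$ on $V^\perp$. The dimension of the intersection with a fixed subspace cannot drop in the limit. Thus the bounds on $c_j$ persist.
\end{proof}

The first part of the next lemma is the minimal-span construction \cite{KS}. The second follows the usual construction of multiwavelets \cite{Alpert}.

\begin{lemma}\label{lem:basis}
Let $c=\max_jc_j(V)$. The space $V$ has a basis in which exactly $c_j(V)$ vectors cross $j$, for each $j$, and at most $c+1$ vectors are nonzero at any index. It also has an orthonormal basis in which at most $1+c\lceil\log_2N\rceil$ vectors are nonzero at any index.
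\end{lemma}

\begin{proof}
Assign to each vector the interval from its first to its last nonzero entry, and choose a basis of least total length. If two intervals had the same left endpoint, or the same right endpoint, subtracting a multiple of the shorter vector would shorten the other. So the left endpoints are distinct, and so are the right ones. The interval of a linear combination therefore contains the intervals of all basis vectors involved. Hence $V_{[1,j]}$ and $V_{[j+1,N]}$ are spanned by basis vectors, and exactly $c_j(V)$ basis vectors cross $j$. A vector that is nonzero at $i$ either crosses $i-1$ or starts at $i$, which gives the bound $c+1$.

Now split an interval $J$ after the index $j$ into $J'$ and $J''$. The quotient map
\[
V_J\longrightarrow V/(V_{[1,j]}\oplus V_{[j+1,N]})
\]
has kernel $V_{J'}\oplus V_{J''}$. Orthonormal bases of $V_{J'}$ and $V_{J''}$ can thus be completed to one of $V_J$ by at most $c$ vectors. Repeated bisection of $[1,N]$ proves the second claim.
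\end{proof}

\begin{theorem}\label{thm:band}
Let $A$ be HPD, let the smoother satisfy \eqref{eq:R} with $\tau_N\le1$, and put $\beta_j=\rk_j(A)+\rk_j(R)$ and $\beta=\max_j\beta_j$. For every $1\le k<N$ there is an optimal $P\in\C^{N\times k}$ in which at most $\beta_j$ columns cross $j$, for each $j$. It has at most $\beta+1$ nonzeros per row, and
\begin{equation}\label{eq:nnz}
\nnz(P)\le k+\sum_{j=1}^{N-1}\beta_j.
\end{equation}
There is also an optimal $P$ with $P^HP=I$ and at most $1+\beta\lceil\log_2N\rceil$ nonzeros per row.
\end{theorem}

\begin{proof}
The matrix $H=R-\tau_{k+1}A^{-1}$ is congruent to $A^{1/2}RA^{1/2}-\tau_{k+1}I$, so $\nneg(H)\le k$. By \eqref{eq:ranks}, $\rk_j(H)\le\beta_j$. Take $V$ from Lemma \ref{lem:ldl}, and let the columns of $P$ be either basis from Lemma \ref{lem:basis}. Then $P$ is optimal by Lemma \ref{lem:opt}. A column that crosses $l$ indices has at most $l+1$ nonzeros, which gives \eqref{eq:nnz}.
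\end{proof}

If $A$ has half-bandwidth $b$, one point Jacobi step gives $\beta\le b$. A forward and a backward Gauss--Seidel sweep give $\beta\le2b$, because $R^{-1}$ then has half-bandwidth $b$.

\begin{corollary}\label{cor:toep}
Let $m=1$, let $\f$ have degree $r$, and let $b\le rd$ be the rank of $[\hat\f_{i+j-1}]_{i,j=1}^r$. Suppose that $A=T_n(\f)$ is HPD and that $\nu$ block Jacobi steps are used. For every $1\le k<N$ there is an optimal $P$ with at most $k+\nu b(n-1)$ nonzero $d\times1$ blocks.
\end{corollary}

\begin{proof}
If $j$ is a multiple of $d$, then $\rk_j(A)\le b$ and $\rk_j(D_B^{-1})=0$. The matrix $RD_B$ is a polynomial of degree $\nu-1$ in $D_B^{-1}A$, so Horner's rule and \eqref{eq:ranks} give $\rk_j(R)\le(\nu-1)b$. Hence at most $\nu b$ columns cross each of the $n-1$ interfaces between blocks.
\end{proof}

For $k=n$ and $\nu=b=1$ this is $2n-1$ blocks, against $n$ for aggregation. The next result shows that the bounds for one Jacobi step cannot be lowered.

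\begin{proposition}
For $b\ge1$ and $N>b(b+1)$ there is an HPD matrix of order $N$ and half-bandwidth $b$ with the following property. For one point Jacobi step and $k=N-b$, every optimal $P$ has $\nnz(P)\ge k+\sum_j\beta_j$ and has a row with at least $b+1$ nonzeros.
\end{proposition}

\begin{proof}
Form the $N\times k$ matrix whose columns hold the coefficients of $z^i(1-z)^b$, $0\le i<k$. Scale its rows to unit length and call the result $B$. For small $\epsilon>0$, the matrix $A=(1+\epsilon)I-\epsilon BB^H$ is HPD and has unit diagonal. Here $R=\omega I$ and $\tau_{k+1}=\omega(1+\epsilon)$. The matrix $R-\tau_{k+1}A^{-1}$ is negative semidefinite with kernel $\ker B^H$. By Lemma \ref{lem:opt}, an optimal $P$ must have the same range as $B$.

The coefficients $a_i$ of a nonzero multiple of $(1-z)^b$ satisfy $\sum_ia_ii^l=0$ for $0\le l<b$. By Vandermonde's determinant, at least $b+1$ of them are nonzero. Thus $\nnz(P)\ge(b+1)k>bN$. On the other hand, $\sum_j\beta_j\le\sum_j\min(j,b,N-j)=bk$.
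\end{proof}

\begin{remark}
No eigenvector enters the construction. If a target factor $1-\tau$ with $0<\tau\le\tau_N$ is prescribed in place of $k$, Lemma \ref{lem:ldl} for $R-\tau A^{-1}$ yields a coarse space of the least dimension that meets the target, with the same sparsity bounds.
\end{remark}

\subsection{Multilevel Matrices}\label{ssec:multi}

For $m\geq2$, Theorem \ref{thm:band} gives $O(N^{2-1/m})$ nonzeros. To do better, we replace the dense matrix in \eqref{eq:crit} by a sparse one with the same inertia. We first need an elimination lemma that tolerates constraints and zero pivots.

\begin{lemma}\label{lem:chordal}
Let $G$ be a graph on $\{1,\dots,N\}$ in which, for each $i$, the set $\mathcal N_i$ of neighbours larger than $i$ is a clique. Let $F$ be Hermitian with its off-diagonal nonzeros on edges of $G$. Let $U$ be defined by homogeneous linear constraints, each supported on a clique. Then $F$ becomes nonnegative on $U$ after at most $\nneg(F|_U)$ further constraints, supported in sets $\{i\}\cup\mathcal N_i$ with distinct $i$.
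\end{lemma}

\begin{proof}
We use induction on $N$, the case $N=0$ being trivial. Write $x=(x_1,x')$. If a constraint involves $x_1$, it expresses $x_1$ through the variables in $\mathcal N_1$. Substituting this into $F$ and the other constraints gives an equivalent problem of the same kind on $\{2,\dots,N\}$, since $\mathcal N_1$ is a clique.

Otherwise $U=\C\times U'$ and
\[
x^HFx=a|x_1|^2+2\,{\rm Re}\,\big(\bar x_1\xi(x')\big)+x'^HF'x',
\]
where the linear form $\xi$ is supported in $\mathcal N_1$. If $a\ne0$, split off $|ax_1+\xi(x')|^2/a$ and apply the induction hypothesis to the Schur complement on $U'$. When $a<0$, its negative index is smaller by one, and we add the constraint $ax_1+\xi(x')=0$. If $a=0$ and $\xi$ vanishes on $U'$, pass to $F'$ on $U'$.

In the remaining case, add the constraint $\xi=0$ and pass to $F'$ on $U''=U'\cap\ker\xi$. We must check that $\nneg(F'|_{U''})<\nneg(F|_U)$. Let $F'$ be negative definite on $X\subset U''$. Choose $y\in U'$ with $\xi(y)=1$, and make it $F'$-orthogonal to $X$ by subtracting an element of $X$. For large $t>0$, the vector $(-t,y)$ is $F$-negative and $F$-orthogonal to $\{0\}\times X$. This gives a negative subspace of $U$ of dimension $\dim X+1$.
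\end{proof}

We say that $\f$ is of \emph{second order elliptic type} if, for some $\theta_0$, some $c>0$ and some unit vector $q$,
\[
\ker\f(\theta_0)=\C q,\qquad \f(\theta)\ge c\,\delta(\theta-\theta_0)I_d,\qquad\text{where }\ \delta(\theta)=\sum_{i=1}^m(2-2\cos\theta_i).
\]
The theorem below covers $A=T_n(\f)$, and it also allows rough variable coefficients.

\begin{theorem}\label{thm:multi}
Let $m\ge2$ and let $\f$ be of second order elliptic type. Let $A$ be Hermitian with $\gamma^{-1}T_n(\f)\le A\le\gamma T_n(\f)$ and with blocks $A_{ij}=0$ for $\|i-j\|_\infty>r$. Use $\nu$ block Jacobi steps, and let $\epsilon>0$. For every $k$ with $\epsilon N\le k<N$ there is an optimal $P\in\C^{N\times k}$ with
\[
\nnz(P)\le CN\log N\quad(m=2),\qquad \nnz(P)\le CN^{2-2/m}\quad(m\ge3).
\]
The constant $C$ depends only on $\f,\gamma,r,\epsilon,\Lambda$ and $s$.
\end{theorem}

\begin{proof}
All constants $c,C>0$ depend only on these data. We may assume that $n$ is large, and a diagonal unitary scaling reduces us to $\theta_0=0$.

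\emph{Step 1: aggregates.} Divide the grid into boxes with side lengths in $[g,2g)$. Let $P_g$ have one column per box, equal to $q$ at the sites of that box and zero elsewhere. We claim that
\begin{equation}\label{eq:agg}
A\le (C/g)I\ \text{ on }\range P_g,\qquad A^{-1}\le Cg^2I\ \text{ on }\ker P_g^H.
\end{equation}
The function $q^H\f q\ge0$ vanishes at $0$, so it is at most $C\delta$. The energy of $x\in\range P_g$, extended by zero, is therefore at most $C$ times the sum of its squared jumps across faces of boxes. This gives the first bound.

Near $0$, the spectral projector $E(\theta)$ for the lowest eigenvalue of $\f$ is smooth, and $\f\ge c(I-E)$. Hence $I-qq^H\le2(I-E)+C\delta I\le C\f$ near $0$. Away from $0$, the bound $I-qq^H\le C\f$ is clear. By Parseval's identity,
\[
\sum_i\|(I-qq^H)x_i\|^2+\sum_{\|i-j\|_1=1}|q^H(x_i-x_j)|^2\le Cx^HAx.
\]
The Poincar\'e inequality on each box gives ${\rm dist}(x,\range P_g)^2\le Cg^2x^HAx$. The second bound in \eqref{eq:agg} follows from $y^HA^{-1}y=\max_x|y^Hx|^2/x^HAx$.

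Since $cI\le D_B\le CI$, the normalization $D_B=I$ preserves \eqref{eq:agg}, and we adopt it from now on. Put $\mu=\lambda_{k+1}$. For $g=\lceil\epsilon^{-1/m}\rceil$, the matrix $P_g$ has at most $k$ columns. So \eqref{eq:agg} and the min-max principle give $\mu\ge\mu_0$ for a constant $\mu_0>0$. Now fix a possibly larger $g$ and a constant $K$ such that $P_0:=P_g$ satisfies
\begin{equation}\label{eq:agg2}
A\le(\mu_0/4)I\ \text{ on }\range P_0,\qquad A^{-1}\le KI\ \text{ on }\ker P_0^H.
\end{equation}

\emph{Step 2: a polynomial in place of the inverse.} Let $u=u_\mu$ and $\psi(t)=(1-t/\Lambda)^\ell$, with $\ell$ to be chosen. Define
\[
\varphi=\frac{1-u\psi^2}{t}+Ku\psi^2,\qquad F=-(u\varphi)(A),\qquad P_1=(u\psi)(A)P_0.
\]
As $u(0)=\psi(0)=1$, the function $\varphi$ is a polynomial. We have the identity
\[
-u/t=-u\varphi+(u\psi)^2(K-1/t).
\]
If $x\in\ker P_1^H$, then $(u\psi)(A)x\in\ker P_0^H$. By \eqref{eq:agg2},
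\begin{equation}\label{eq:minor}
-u(A)A^{-1}\ge F\quad\text{on }\ker P_1^H.
\end{equation}

\emph{Step 3: counting negative directions.} Because $\mu\ge\mu_0$, we have $|u|,|u'|\le C$ on $[0,\Lambda]$ and $u\ge c$ on $[0,\mu_0/2]$. On $(0,\mu_0]$ we have $0\le u\psi^2<1$, and the mean value theorem gives $0<\varphi\le C(1+\ell)$. On $[\mu_0,\Lambda]$ we have $t\varphi=1-u\psi^2(1-Kt)\ge1/2$ once $\ell$ is large. So $\varphi>0$ on the spectrum of $A$, and
\[
\nneg(F)=\#\{i:\lambda_i<\mu\}\le k.
\]
The function $\chi=u\psi^2/\varphi$ is nonnegative on $(0,\mu_0]$ and satisfies
\[
\chi\ge\frac{c}{1+\ell}\Big(1-\frac{\mu_0}{2\Lambda}\Big)^{2\ell}\ \text{ on }(0,\mu_0/2],\qquad
\chi\ge-C\Big(1-\frac{\mu_0}{\Lambda}\Big)^{2\ell}\ \text{ on }[\mu_0,\Lambda].
\]
By \eqref{eq:agg2} and Markov's inequality, every $x\in\range P_0$ has at least half of its squared norm on eigenvalues $\le\mu_0/2$. We can therefore fix $\ell$, depending only on the data, so that $P_0^H\chi(A)P_0$ is HPD.

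Put $Y=(\psi/\varphi)(A)P_0$. Then $FY=-P_1$ and $Y^HFY=-P_0^H\chi(A)P_0$. Thus $F$ is negative definite on $\range Y$, and this space is $F$-orthogonal to $U=\ker P_1^H$. If $k_0$ is the number of columns of $P_0$, it follows that
\begin{equation}\label{eq:count}
k_0+\nneg(F|_U)\le\nneg(F)\le k.
\end{equation}

\emph{Step 4: elimination.} Join two unknowns if their sites are at distance at most $w$ in the maximum norm. For a suitable constant $w$, this graph contains the pattern of $F$, and each column of $P_1$ is supported on a clique. Order the unknowns by nested dissection \cite{George}: cut a box by $m$ central slabs of thickness $w$, number the remaining boxes recursively, and number the slabs last. Add the fill edges to obtain a graph as in Lemma \ref{lem:chordal}.

At depth $l$ there are at most $2^{ml}$ boxes, each with $O((n/2^l)^{m-1})$ slab unknowns. The later neighbours of such an unknown lie in the same slabs or in a layer of thickness $w$ around the box. Hence
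\[
\sum_i(1+|\mathcal N_i|)\le C\sum_{0\le l\le\log_2n}2^{ml}(n/2^l)^{2m-2},
\]
which is of the order claimed in the theorem.

Lemma \ref{lem:chordal} and \eqref{eq:count} give a matrix $Z$ with at most that many nonzeros and at most $k-k_0$ columns, such that $F\ge0$ on $U\cap\ker Z^H$. Take a maximal independent set of columns of $[P_1\ Z]$ and complete it to $k$ independent columns with coordinate vectors. The result is optimal by \eqref{eq:minor} and \eqref{eq:crit}. The columns outside $Z$ contain $O(N)$ nonzeros, and undoing the normalization costs at most a factor $d$.
\end{proof}

\subsection{Block-to-Scalar Operators and the Coarse Symbol}\label{ssec:scalar}

We return to the setting of \cite{BDFF}, with $A=\mathcal C_n(\f)$, $d\ge2$ and $k=n^m$. Normalize $\hat\f_0=I_d$, and let $\lambda_1(\theta)\le\dots\le\lambda_d(\theta)\le\Lambda$ now denote the eigenvalues of $\f(\theta)$. We make no assumption on the zeros of $\lambda_1$, but we require the gap
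\begin{equation}\label{eq:gap}
a:=\max_\theta\lambda_1(\theta)<\min_\theta\lambda_2(\theta)=:\mu.
\end{equation}
The spectral projector $E(\theta)$ for $\lambda_1(\theta)$ is then smooth. Its Chern numbers are
\[
{\rm ch}_{il}=\frac1{2\pi\iota}\int_0^{2\pi}\!\!\int_0^{2\pi}\tr\big(E[\partial_iE,\partial_lE]\big)\,d\theta_i\,d\theta_l,\qquad 1\le i<l\le m.
\]
We use two standard facts on line bundles over a torus; see \cite{Panati} for background. These numbers are integers independent of the other variables. They all vanish if and only if $\lambda_1$ has a continuous periodic unit eigenvector. This always holds for $m=1$. It also holds when all $\hat\f_j$ are real, since $E(-\theta)=\overline{E(\theta)}$ makes the integrand odd.

\begin{theorem}\label{thm:scalar}
Assume \eqref{eq:gap}, and use $\nu$ block Jacobi steps with fixed weights.
\begin{enumerate}
\item[(a)] If all Chern numbers vanish, then for every $n$ there is a $d\times1$ trigonometric polynomial $\p_n$ such that $P=\mathcal C_n(\p_n)$ is optimal. Its degree is bounded in $n$. With constants $c,C>0$ independent of $n$ and $\theta$,
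\[
c\le\|\p_n\|\le C,\qquad c\lambda_1\le\p_n^H\f\p_n\le C\lambda_1.
\]
\item[(b)] Suppose that some Chern number is nonzero, and fix $w$, $\kappa$ and $t\in(a,\mu)$. Let $P$ be any prolongation with $n^m$ columns, each supported in a set of sites of periodic diameter at most $w$, and with $\|P\|\|P^+\|\le\kappa$. If $n$ exceeds a threshold independent of $P$, then $\rho(P)>s(t)$. The optimal factor, by contrast, is at most $s(\mu)<s(t)$.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:gap}, the optimal factor is $s(\mu_n)$, where $\mu_n\ge\mu$ is the minimum of $\lambda_2$ on the Fourier grid.

(a) Approximating a continuous unit eigenvector, we find a vector trigonometric polynomial $v$ with $\|Ev\|\ge1/2$. With $u=u_{\mu_n}$ and $\psi(t)=(1-t/\Lambda)^\ell$, put
\[
z=\psi(\f)\adj(\f)\,v,\qquad \p_n=u(\f)z,
\]
where $\adj$ is the adjugate. Fix $\theta$ and use coordinates in an orthonormal eigenbasis of $\f(\theta)$. The adjugate has the eigenvalues $\prod_{i\ne j}\lambda_i$. So, with constants independent of $\ell$, $n$ and $\theta$,
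\[
|z_1|\ge c\,\psi(a),\qquad |z_j|\le C\psi(\mu)\lambda_1\ \ (j\ge2),\qquad u(\lambda_1)\ge c,\qquad |u(\lambda_j)|\le C\ \ (j\geq1).
\]
Since $\psi(\mu)/\psi(a)\to0$ as $\ell\to\infty$, we can fix $\ell$, independent of $n$ and $\theta$, such that
\begin{equation}\label{eq:cone}
\sum_{j\ge2}\lambda_j|u(\lambda_j)||z_j|^2\le\lambda_1u(\lambda_1)|z_1|^2.
\end{equation}
The same estimates give the stated bounds on $\p_n$ and $\p_n^H\f\p_n$. They also show that $\p_n$ spans $\ker\f$ wherever $\lambda_1=0$, so $P$ is a prolongation.

We check \eqref{eq:crit} at each grid point $\theta$, where $u(\lambda_j)\le0$ for $j\ge2$. If $\lambda_1=0$ there is nothing to prove. Otherwise let $x\perp\p_n(\theta)$. The Cauchy--Schwarz inequality and \eqref{eq:cone} give
\[
u(\lambda_1)^2|z_1|^2|x_1|^2=\Big|\sum_{j\ge2}u(\lambda_j)\bar z_jx_j\Big|^2\le\lambda_1u(\lambda_1)|z_1|^2\sum_{j\ge2}\frac{|u(\lambda_j)|}{\lambda_j}|x_j|^2.
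\]
Thus $\sum_ju(\lambda_j)|x_j|^2/\lambda_j\le0$, as required.

(b) Assume ${\rm ch}_{12}\ne0$, $\|P\|=1$ and $\rho(P)\le s(t)$, and put $h=2\pi/n$. Let the columns of $Q$ be the orthonormal Fourier eigenvectors of $A$ that belong to $\lambda_1$. We first show that the square matrix $Y=Q^HP$ is well conditioned.

We have $u_t(\lambda)/\lambda\ge c$ on $(0,a]$ and $u_t(\lambda)/\lambda\ge-C$ on $[\mu,\Lambda]$. For $x\in\ker P^H\subset\range A$, criterion \eqref{eq:crit} gives $c\|Q^Hx\|^2\le C(\|x\|^2-\|Q^Hx\|^2)$. Hence $\|(I-PP^+)Q\|\le\eta$ for a constant $\eta<1$. It follows that
\[
\|Y^Hy\|=\|P^H(PP^+)Qy\|\ge\kappa^{-1}\sqrt{1-\eta^2}\,\|y\|,
\]
so $\|Y^{-1}\|\le C$.

For $i=1,2$, let $U_i$ multiply the block at site $j$ by ${\rm e}^{\iota hj_i}$. Choose a site in the support of each column of $P$, and let $\Gamma_i$ be the diagonal matrix of the values of ${\rm e}^{\iota hj_i}$ at these sites. Split $P=\sum_{|o|\le w}P^{(o)}$ according to the offset $o$, in direction $i$, between the sites of the row and of the column. Then $P^{(o)}=\frac1n\sum_{l=0}^{n-1}{\rm e}^{-\iota hlo}U_i^lP\Gamma_i^{-l}$ has norm at most $1$. Therefore, in norm,
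\[
U_iP-P\Gamma_i=\sum_{|o|\le w}({\rm e}^{\iota ho}-1)P^{(o)}\Gamma_i=O(h).
\]
The matrix $U_i$ shifts the frequency by one grid step, and $E$ is smooth. So $X_i=Q^HU_iQ$ satisfies $Q^HU_i=X_iQ^H+O(h)$. Together these estimates give
\begin{equation}\label{eq:close}
Y^{-1}X_iY=\Gamma_i+O(h).
\end{equation}

Following \cite{EL,HL}, consider
\[
\ind(X_1,X_2)=\frac1{2\pi\iota}\tr\log(X_1X_2X_1^{-1}X_2^{-1}),
\]
defined when the commutator has its spectrum in $|z-1|<1$. It is continuous and invariant under simultaneous similarity. It is an integer, because the commutator has determinant $1$. For large $n$ it is defined along the whole segment joining the two pairs in \eqref{eq:close}. The unitary matrices $\Gamma_1,\Gamma_2$ commute, so $\ind(X_1,X_2)=0$.

On the other hand, $X_i$ is a weighted shift, whose weights are inner products of unit eigenvectors at adjacent frequencies. The commutator is thus diagonal, with one entry for each elementary square of the Fourier grid in the directions $1,2$. If $q_1,\dots,q_4$ are the eigenvectors at the corners in cyclic order, that entry has the argument of
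\[
(q_1^Hq_2)(q_2^Hq_3)(q_3^Hq_4)(q_4^Hq_1).
\]
This product does not depend on the phases of the $q_i$. For a locally smooth choice $q(\theta)$, the argument of each factor is the integral of ${\rm Im}\,q^Hdq$ along the edge, up to $O(h^3)$. By Stokes' theorem, the total is $-\iota h^2\tr(E[\partial_1E,\partial_2E])+O(h^3)$, up to a fixed orientation sign. Summing over all squares gives $\ind(X_1,X_2)=\pm n^{m-2}({\rm ch}_{12}+O(h))$. This is nonzero for large $n$, a contradiction.
\end{proof}

\begin{remark}
In case (a) the coarse matrix is $\mathcal C_n(\p_n^H\f\p_n)$. Its scalar symbol has bounded degree and the same zeros as $\lambda_1$, with the same orders. In case (b) the prolongation is not assumed to be circulant.
\end{remark}

\section{Examples}\label{sec:ex}

The following examples concern $\mathcal C_n(\f)$, and all values are exact.

\subsection{Blocked Laplacians and $\mathbb Q_d$ Elements}\label{ssec:rankone}

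Let $\f$ be the symbol of ${\rm tridiag}(-1,2,-1)$ cut into blocks of size $d\ge3$. By the computation in the proof of \cite[Theorem 4]{BDFF}, the eigenvalues of $\hat\f_0^{-1}\f(\theta)$ are $1$, with multiplicity $d-2$, and
\[
1-\frac{\cos\theta\pm\sqrt{d^2-\sin^2\theta}}{d+1}.
\]
Thus \eqref{eq:gap} holds with $a=2/(d+1)$ and $\mu=1$. For one step with $\omega=1/2$ and $k=n$, the optimal factor is $1/2$.

Aggregation misses this value for a structural reason. Since $\f(\pi)=2\hat\f_0-\f(0)$, the null vector $q$ of $\f(0)$ belongs to the \emph{largest} eigenvalue of $\hat\f_0^{-1}\f(\pi)$. For even $n$, the lowest mode at $\theta=\pi$ is therefore $A$-orthogonal to the range of $I_n\otimes q$. The iteration multiplies it by $s(a)=d/(d+1)$, whatever the over-relaxation parameter.

Here an optimal $P$ with two blocks per column is explicit: linear interpolation from the last unknown of each block. Indeed, $P^HAe=0$ means that $e$ vanishes at these unknowns, up to an additive constant. Every coupling between blocks involves one of them, so $e^HAe=e^HD_Be$ once the constant is removed. The Cauchy--Schwarz inequality gives $e^HAD_B^{-1}Ae\ge e^HAe$, and hence $\rho(P)\le1-\omega$.

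The same argument applies to the piecewise linear functions inside the one-dimensional $\mathbb Q_d$ space, $d\ge3$. They are again optimal for one step. Indeed, $\hat\f_1$ has rank one, so at each $\theta$ at most one eigenvalue lies on either side of $1$, and the optimal factor is $1-\omega$.

\subsection{A Zero of Order Four}

Cutting the matrix with symbol $(2-2\cos\theta)^2$ into blocks of size $2$ gives
\[
\f(\theta)=\begin{bmatrix}6+2\cos\theta&-4(1+{\rm e}^{\iota\theta})\\-4(1+{\rm e}^{-\iota\theta})&6+2\cos\theta\end{bmatrix},\qquad \det\f(\theta)=(2-2\cos\theta)^2.
\]
The lowest eigenvalue has a zero of order four, but $q^H\f q=2-2\cos\theta$ for $q=[1,1]^T/\sqrt2$. So aggregation need not preserve the order of the zero, and \cite[Theorem 2]{BDFF}, which we have not used, needs a further hypothesis for orders above two. Since $\det(\f-\hat\f_0)=4\cos^2\theta-16<0$, the value $1$ separates the two eigenvalue functions of $\hat\f_0^{-1}\f$. Theorem \ref{thm:scalar}(a) therefore gives an optimal banded prolongation whose coarse symbol does have a zero of order four.

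\subsection{A Two-Level Symbol with Nonzero Chern Number}

The last example is a variant of the usual two-band Chern insulator. Put $x_i=\cos\theta_i$ and
\[
y=(\sin\theta_1,\ \sin\theta_2,\ x_1+x_2+x_1x_2),\qquad
\f=I_2+\frac13\begin{bmatrix}y_3&y_1-\iota y_2\\y_1+\iota y_2&-y_3\end{bmatrix}.
\]
Then $\hat\f_0=I_2$, and the eigenvalues are $1\pm\|y\|/3$. The function $\|y\|^2=2+2x_1x_2(1+x_1+x_2)+x_1^2x_2^2$ attains its maximum $9$ only at $\theta=0$, and the maximum is nondegenerate. So $\f$ is of second order elliptic type.

At the four points where both sines vanish, $y_3$ equals $3,-1,-1,-1$. Hence $y$ never vanishes, and \eqref{eq:gap} holds. Moreover, the north pole has a single, regular preimage under $y/\|y\|$. This map has degree $\pm1$, so $|{\rm ch}_{12}|=1$. By Theorem \ref{thm:scalar}(b), uniformly local and well-conditioned block-to-scalar prolongations stay a fixed distance from the optimal factor for large $n$.

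\section{Conclusions}\label{sec:concl}

For the matrices and smoothers considered here, the optimal two-grid factor does not require a dense prolongation. For banded matrices the fill is controlled by off-diagonal ranks alone, and the bound is sharp for one Jacobi step. For multilevel elliptic problems with proportional coarse dimension, the fill is at most of the order of a nested dissection factor. In the circulant case with a gap, the Chern numbers decide whether an optimal block-to-scalar reduction can be local and well conditioned.

These results concern two grids with an exact coarse solve. We have not bounded the condition numbers of the minimal-span basis in Theorem \ref{thm:band} or of the basis in Theorem \ref{thm:multi}, and we make no claim about a numerically stable setup. We also do not know whether the counts in Theorem \ref{thm:multi} can be reduced to $O(N)$, even for the five-point Laplacian with $k=N/4$.

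\begin{thebibliography}{99}\small
\bibitem{Alpert} B.~K. Alpert. A class of bases in $L^2$ for the sparse representation of integral operators. {\em SIAM J. Math. Anal.}, 24:246--262, 1993.
\bibitem{AnSu} C.~An and Y.~Su. An aggregation-based two-grid method for multilevel block Toeplitz linear systems. {\em J. Sci. Comput.}, 98(3), 2024.
\bibitem{BDFF} M.~Bolten, M.~Donatelli, P.~Ferrari, and I.~Furci. Analysis on aggregation and block smoothers in multigrid methods for block Toeplitz linear systems. arXiv:2403.02139, 2024.
\bibitem{Brannick} J.~Brannick, F.~Cao, K.~Kahl, R.~D. Falgout, and X.~Hu. Optimal interpolation and compatible relaxation in classical algebraic multigrid. {\em SIAM J. Sci. Comput.}, 40:A1473--A1493, 2018.
\bibitem{EL} R.~Exel and T.~A. Loring. Invariants of almost commuting unitaries. {\em J. Funct. Anal.}, 95:364--376, 1991.
\bibitem{FVZ} R.~D. Falgout, P.~S. Vassilevski, and L.~T. Zikatanov. On two-grid convergence estimates. {\em Numer. Linear Algebra Appl.}, 12:471--494, 2005.
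\bibitem{FMSS} M.~S. Floater, C.~Manni, E.~Sande, and H.~Speleers. Best low-rank approximations and Kolmogorov $n$-widths. {\em SIAM J. Matrix Anal. Appl.}, 42:330--350, 2021.
\bibitem{George} A.~George. Nested dissection of a regular finite element mesh. {\em SIAM J. Numer. Anal.}, 10:345--363, 1973.
\bibitem{HL} M.~B. Hastings and T.~A. Loring. Almost commuting matrices, localized Wannier functions, and the quantum Hall effect. {\em J. Math. Phys.}, 51:015214, 2010.
\bibitem{Karlovitz} L.~A. Karlovitz. Remarks on variational characterizations of eigenvalues and $n$-width problems. {\em J. Math. Anal. Appl.}, 53:99--110, 1976.
\bibitem{KS} F.~R. Kschischang and V.~Sorokine. On the trellis structure of block codes. {\em IEEE Trans. Inform. Theory}, 41:1924--1937, 1995.
\bibitem{MM} A.~A. Melkman and C.~A. Micchelli. Spline spaces are optimal for $L^2$ $n$-width. {\em Illinois J. Math.}, 22:541--564, 1978.
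\bibitem{Panati} G.~Panati. Triviality of Bloch and Bloch--Dirac bundles. {\em Ann. Henri Poincar\'e}, 8:995--1011, 2007.
\bibitem{Veen} A.-J. van der Veen. A Schur method for low-rank matrix approximation. {\em SIAM J. Matrix Anal. Appl.}, 17:139--160, 1996.
\bibitem{VMB} P.~Van\v{e}k, J.~Mandel, and M.~Brezina. Algebraic multigrid by smoothed aggregation for second and fourth order elliptic problems. {\em Computing}, 56:179--196, 1996.
\bibitem{XZ} J.~Xu and L.~Zikatanov. Algebraic multigrid methods. {\em Acta Numer.}, 26:591--721, 2017.
\end{thebibliography}

\end{document}
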